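\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\SG}{\mathcal{S}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\st}[1]{\mathsf{#1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Tight Conditional Lower Bounds\\ for Winner Determination in Arc Kayles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Arc Kayles, two players alternately delete both endpoints of an edge of a graph, and the last player to move wins. Hanaka, Kiya, Ono, and Yoshiwatari determine the winner by dynamic programming in time $O^*(2^n)$ and in time $O^*((n/\nu+1)^{\nu})$, where $n$ is the number of vertices and $\nu$ is the neighborhood diversity. We show that, even on bipartite graphs, neither exponent can be reduced by a constant factor unless exhaustive search can be beaten in a much more general setting.

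First, an $O((2-\varepsilon)^n)$-time algorithm for Arc Kayles would give an $O((2-\varepsilon')^N)$-time satisfiability algorithm for circuits with $N$ inputs, size $N^{1.99}$, and logarithmic depth. Second, we prove unconditionally that the best exponent of $n$ on graphs of neighborhood diversity $\nu$ is $(\beta+o(1))\nu$. Here $\beta\in[0,1]$ is the limit, as $\eta\to0$, of the best exponent for deterministically simulating alternating machines that work in place on $N$ bits for $2^{\eta N}$ steps. In particular, Arc Kayles has no $f(\nu)n^{o(\nu)}$-time algorithm, and so is not fixed-parameter tractable in $\nu$, unless every language in nondeterministic linear space is decidable in time $O(2^{\varepsilon N})$ for every $\varepsilon>0$.

\medskip\noindent
\textbf{\textit{Keywords---}} Arc Kayles, Combinatorial Game Theory, Fine-Grained Complexity, Neighborhood Diversity, Alternation.
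\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Arc Kayles and Node Kayles are two-player games on an undirected graph, both due to Schaefer~\cite{Schaefer}. A move of Arc Kayles deletes two adjacent vertices, and a move of Node Kayles deletes a vertex together with all its neighbors. In either game, a player who has no move loses.

Every position of these games is an induced subgraph, so the winner can be found by filling a table with $2^n$ entries. If the vertices fall into $\nu$ classes of twins, only the number of vertices left in each class matters, and $(n/\nu+1)^{\nu}$ entries suffice. Hanaka, Kiya, Ono, and Yoshiwatari~\cite{HKOY} give these two algorithms for Arc Kayles and for its edge-colored generalization. They also construct graphs with nearly $(n/\nu+1)^{\nu}$ non-isomorphic positions. This shows that their analysis is tight, but it does not constrain algorithms that avoid listing the positions.

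For Node Kayles, both tables are far larger than necessary. That game is solvable in time $O(1.6031^n)$~\cite{BKT}, and it has a kernel with $2\nu$ vertices~\cite{Kobayashi}. We study the two corresponding questions for Arc Kayles. Can the base $2$ be lowered? Is the game fixed-parameter tractable in $\nu$, and if it is not, can the exponent $\nu$ be lowered?

\subsection{Related work}
\subsubsection{Algorithms and hardness for Arc Kayles}
Arc Kayles is fixed-parameter tractable in the vertex cover number $\tau$~\cite{LM,HKOY}, and it can be solved in time $2^{O(\tau\log\tau)}n^{O(1)}$~\cite{HKLOY}. Dailly, Gledel, and Heinrich~\cite{DGH} study a vertex-weighted version, in which a vertex of weight $w$ behaves like $w$ non-adjacent twins. They solve it on loopless trees of depth at most two.

The complexity of Arc Kayles was settled only recently. Burke, Leman, and Tennenhouse~\cite{BLT} prove that the partizan version is PSPACE-complete, and Bonnet~\cite{Bonnet} proves the same for Arc Kayles itself. Bonnet's reduction spends thirteen vertices on each variable and four on each clause, and its neighborhood diversity grows with the formula. It therefore answers neither of our questions. It contains a special vertex that lets a player choose the parity of the remaining game, and a move that can win only after a prescribed set has been emptied. Our empty switches and guards in Section~\ref{sec:sim} work on the same two principles.

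\subsubsection{Games on counters and hardness assumptions}
Larsson and W\"astlund~\cite{LW} and Gurvich and Vyalyi~\cite{GV} simulate computations by games on a fixed number of heaps, and they record a finite control in additional heaps. We borrow this way of recording the control. Their moves may add to heaps and may change many heaps at once, and Arc Kayles allows neither.

We do not assume the Exponential Time Hypothesis or its strong form, because subexponential algorithms for 3-SAT have recently been reported; see the discussions in~\cite{AfterETH,Witness}. Following Abboud, Hansen, Vassilevska Williams, and Williams~\cite{AHVW}, we reduce from more expressive models of computation instead.

\subsection{Our contribution}
All our lower bounds hold for bipartite graphs. They carry over to Colored Arc Kayles~\cite{HKOY}, which has Arc Kayles as a special case.

We first consider the number of vertices. Fix $\delta>0$, and take a circuit with $N$ inputs, size $S$, and depth $D$, where $SD^2\le N^{2-\delta}$. We reduce its satisfiability to polynomially many instances of Arc Kayles with only $(1+\varepsilon)N+O(1)$ vertices each (Theorem~\ref{thm:sat}). Thus the base $2$ is optimal unless satisfiability of such circuits can be decided in time $O(c^N)$ for some $c<2$. These circuits include all CNF formulas of length $N^{1.99}$, with no bound on the clause width. The assumption that no such $c$ exists is a size-restricted, and hence formally stronger, relative of the circuit hypotheses in~\cite{AHVW}. The size restriction reflects the fact that an $n$-vertex graph holds only $O(n^2)$ bits.

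We then consider neighborhood diversity, where we obtain an equivalence. Let $\omega(\nu)$ be the best exponent of $n$ for Arc Kayles on graphs of neighborhood diversity at most $\nu$. We prove without any assumption that
\[
\lim_{\nu\to\infty}\omega(\nu)/\nu=\beta,
\]
where $\beta$ is the exponent for simulating short alternating computations on $N$ bits of memory (Definition~\ref{def:beta} and Theorem~\ref{thm:nd}). Listing all configurations gives $\beta\le1$, and we know of no better bound. Hence the exponent $\nu$ of~\cite{HKOY} can be improved to $(1-\varepsilon)\nu$, for some $\varepsilon>0$ and all large fixed $\nu$, if and only if $\beta<1$. Moreover, an $f(\nu)n^{o(\nu)}$-time algorithm would put all of nondeterministic linear space into subexponential time (Corollary~\ref{cor:fpt}). We do not claim W[1]-hardness. An instance is described by $O(\nu^2+\nu\log n)$ bits, so a proof of it would have to compress $k$-Clique to $f(k)\log n$ bits.

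Both results come from one construction (Theorem~\ref{thm:sim}). It adds a small referee to a graph, which forces the two players to follow the rules of a game on counters. A player who sees a rule being broken starts a race between two sets of vertices, and the winner of the race is decided exactly by a linear inequality (Lemma~\ref{lem:race}). Since the referee is small, almost all vertices, or almost all twin classes, can be used as memory.

\section{Preliminaries}
\subsection{Notations and terminology}
Graphs are finite and simple, and $n$ denotes the number of vertices. We write $\Gamma(X)$ for the set of neighbors of a vertex or vertex set $X$. Vertices $u,v$ are \emph{twins} if $\Gamma(u)\setminus\{v\}=\Gamma(v)\setminus\{u\}$. This is an equivalence relation, and its number of classes is the \emph{neighborhood diversity}~\cite{Lampis}. A position is an \emph{$\NN$-position} if the player to move has a winning strategy, and a \emph{$\PP$-position} otherwise.

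Circuits consist of NOT gates and binary AND and OR gates, and their size counts the inputs as well. Logarithms have base $2$. Running times refer to deterministic random-access machines, and $O^*$ hides polynomial factors.

\subsection{Supply games}\label{sec:supply}
Our reductions pass through the following game between players $0$ and $1$.

\begin{definition}
A \emph{supply game} consists of the following data.
\begin{itemize}
\item A finite directed multigraph on a set $Q_0\cup Q_1$ of \emph{states}, in which every arc joins $Q_0$ and $Q_1$ in one direction or the other, and a start state $v_0\in Q_0$.
\item Finitely many \emph{counters}, with nonnegative integer initial values.
\item For each arc $e$, a set $K_e$ of counters, a sign $\sg(e)\in\{1,-1\}$, a finite set $A_e$ of \emph{coins}, and a finite set $B_e$ called its \emph{store}. The sets $A_e$ are disjoint from each other and from the stores. Any two stores are equal or disjoint.
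\item A list of \emph{targets} $(U,\pi)$. Here $\pi\in\{0,1\}$ is the owner, and $U$ is a nonempty set consisting only of coins or only of store elements.
\end{itemize}
The size of each store $B$ must be at least $\sum_{e:B_e=B}\card{A_e}$ plus the number of targets that meet $B$.

At a state $v\in Q_\pi$, player $\pi$ wins at once if, for some target $(U,\pi)$, all of $U$ has been deleted. Otherwise, player $\pi$ moves along an arc $e$ leaving $v$, deletes a coin of $A_e$ and an element of $B_e$ of their choice, and adds $\sg(e)$ to every counter in $K_e$. No counter may become negative. A player with no such move loses.
\end{definition}

The \emph{size} $g$ of a supply game is its total number of states, counters, and targets. Its \emph{width} $\Lambda$ is the largest of the following numbers: for a state, the number of coins on the arcs entering or leaving it; for a counter, its initial value plus the number of coins on the arcs that change it; and for a target of coins, its cardinality.

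We use some conventions when describing supply games. If an arc joins two states of the same player, it is understood to be subdivided. The first half inherits all its data, and the second half has equally many new coins and changes no counter. Unless we say otherwise, a state belongs to player $0$, a counter starts at $0$, and an arc uses one common store of the smallest permitted size. We write $\st{Lose}_\pi$ for a state in $Q_\pi$ with no outgoing arc.

\section{Basic positions}\label{sec:basic}
In this section, we solve three families of positions. The first uses the condition by which Lesk, Plummer, and Pulleyblank~\cite{LPP} characterize equimatchable bipartite graphs.

\begin{definition}
A graph with a distinguished set of vertices, called \emph{tokens}, is \emph{plain} if every edge contains exactly one token and every token $x$ has a nonempty set $R\subseteq\Gamma(x)$ with $\card{\Gamma(R)}\le\card{R}$.
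\end{definition}

\begin{lemma}\label{lem:plain}
In a plain graph with $t$ tokens, each token can be deleted by some move. Every move leaves a plain graph with $t-1$ tokens, and so does the removal of a single token. Hence every play has exactly $t$ moves.
\end{lemma}
\begin{proof}
No token is isolated, and a move deletes exactly one token $x'$. Let $x\neq x'$ be a token with set $R$. If no vertex of $R$ is deleted, then $R$ still works for $x$. If $w\in R$ is deleted together with $x'$, then $x,x'\in\Gamma(R)$, so $\card{R}\ge2$. In this case $R\setminus\{w\}$ works, because $\Gamma(R)$ has lost $x'$.
\end{proof}

\begin{definition}
A \emph{one-hub} (resp., \emph{two-hub}) \emph{position} is obtained from a plain graph by adding one (resp., two) new vertices, called \emph{hubs}. Each hub is joined to some set of tokens and to a new pendant vertex of its own.
\end{definition}

A \emph{hub move} deletes a hub and leaves a position with one hub fewer. Every other move is a \emph{token move}. It deletes one token, which the player may choose freely, and it keeps the hubs.

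\begin{lemma}\label{lem:one}
A one-hub position whose hub is adjacent to a token is an $\NN$-position.
\end{lemma}
\begin{proof}
The hub can be deleted with its pendant vertex or with a token. One of these moves leaves a plain graph with an even number of tokens.
\end{proof}

\begin{lemma}\label{lem:race}
Consider a two-hub position with hubs $r,h$ and $t$ tokens. Suppose that $a$ tokens are adjacent to $r$ but not $h$, that $b$ are adjacent to $h$ but not $r$, and that $c$ are adjacent to both. If $b>a+c$, then the position is an $\NN$-position if and only if $(-1)^t(c-a)\ge0$.
\end{lemma}
\begin{proof}
We drop the assumption $b>a+c$ and prove four statements together, by induction on $t$.
\begin{enumerate}
\item[(1)] If $t$ is even, $a>c$, and $b>c$, then the position is $\PP$.
\item[(2)] If $t$ is odd, $a\ge c$, $b\ge c$, and $\max\{a,b\}>c$, then it is $\NN$.
\item[(3)] If $t$ is odd, $a<c$, and $b\ge a+c$, then it is $\PP$.
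\item[(4)] If $t$ is even, $a\le c$, $b\ge a+c-1$, and $b+c\ge1$, then it is $\NN$.
\end{enumerate}
A hub with no token neighbor forms an isolated edge with its pendant vertex, and this edge can be counted as one more token. By Lemma~\ref{lem:one}, a position is therefore $\NN$ if exactly one of its hubs has a token neighbor. We call this fact $(*)$.

For (1), a hub move leaves the other hub with a token neighbor, so it loses by Lemma~\ref{lem:one}. A token move leads to (2).

For (2), if $c\ge1$, deleting a common neighbor of the hubs leads to (1). If $c=0$ and $\min\{a,b\}=0$, then $(*)$ applies. If $c=0$ and $a,b\ge1$, then $t\ge3$. Some token can then be deleted while keeping $a,b\ge1$, which leads to (1).

For (3), a token move leads to (4). A hub move leaves the other hub with a token neighbor, except when $a=0$, $c=1$, and the move deletes $h$ with the common neighbor. In that case $t-1$ tokens and an isolated edge remain. An odd number of moves is left, so this move loses as well.

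For (4), if $a\ge1$, deleting a token adjacent to $r$ but not $h$ leads to (3). Suppose that $a=0$. If $c\ge2$, deleting a common neighbor leads to (3). If $c=1$, deleting $h$ with the common neighbor leaves $t-1$ tokens and an isolated edge, that is, an even number of moves. If $c=0$, then $(*)$ applies.

When $b>a+c$, the four statements cover all cases and give the lemma.
\end{proof}

\section{Simulation of supply games by Arc Kayles}\label{sec:sim}
This section proves the following theorem.

\begin{theorem}\label{thm:sim}
Given a supply game $\SG$ of size $g$ and width $\Lambda$, with initial values in unary, one can construct in polynomial time a bipartite graph $G$ with the following properties.
\begin{enumerate}
\item[(i)] The first player wins Arc Kayles on $G$ if and only if player $0$ wins $\SG$.
\item[(ii)] The vertices of $G$ are the coins, the store elements, and $O(g+\Lambda)$ further vertices.
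\item[(iii)] If $\SG$ has no targets, the neighborhood diversity of $G$ is at most the number of arcs plus the number of stores plus $O(g)$.
\end{enumerate}
\end{theorem}

\subsection{Construction}
We first express the rules of $\SG$ by linear inequalities. For a set $X$ of coins, let $u(X)$ be the number of deleted coins in $X$. For a state $v$ and a counter $z$ with initial value $z_0$, put
\[
f_v=[v=v_0]+\sum_{e\text{ enters }v}u(A_e)-\sum_{e\text{ leaves }v}u(A_e),
\qquad
f_z=z_0+\sum_{e:\,z\in K_e}\sg(e)\,u(A_e).
\]
In a legal play, $f_z$ is the value of $z$, and $f_v$ is $1$ for the current state and $0$ for all other states.

A \emph{test} $i$ has an owner $\pi_i$ and a function $\ell_i$. It \emph{holds} if $\ell_i\ge0$. Each player $\pi$ owns the following tests:
\begin{enumerate}
\item[(T1)] $-f_z-1$, for every state or counter $z$;
\item[(T2)] two copies of $f_v-1$, for every state $v\in Q_{1-\pi}$;
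\item[(T3)] $u(U)-\card{U}$, for every target $(U,\pi)$ of coins.
\end{enumerate}

These tests use only a few sign patterns. Define maps $\chi_1,\dots,\chi_8$ from the coins to $\{1,-1\}$ as follows. The map $\chi_1=\chi_2$ is $1$ exactly on the coins of arcs leaving $Q_0$, and $\chi_3=\chi_4=-\chi_1$. The map $\chi_5$ equals $\sg(e)$ on $A_e$, and $\chi_6=-\chi_5$. Finally, $\chi_7=1$ and $\chi_8=-1$. Every test can then be written as
\begin{equation}\label{eq:test}
(-1)^{\pi_i}\ell_i=\kappa_i+\sum_{x\in I_i,\ x\text{ not deleted}}\chi_{j_i}(x),
\end{equation}
with an \emph{index} $j_i\in\{1,\dots,8\}$, a set $I_i$ of at most $\Lambda$ coins, and an integer $\kappa_i$ with $\card{\kappa_i}\le\Lambda+2$. We give different indices to the two copies of each test (T2).

A \emph{guard} is a pair $(U,\pi)$ of one of two kinds. Every target of store elements is a guard. In addition, $(\{w\},0)$ and $(\{w\},1)$ are guards for each of the test rows and columns $w$ introduced below. Let $L$ be $\Lambda$ plus the number of guards, and let $M=L+5$. The graph $G$ has the following parts.

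\begin{description}
\item[Coins and stores.] For every arc $e$, all of $A_e$ is joined to all of $B_e$.
\item[Padding.] For $\pi\in\{0,1\}$ and $0\le j\le 8$, there is an ordered set $X_{\pi,j}$ of $2M$ vertices and a set $Y_{\pi,j}$ of $M$ vertices. There is also a set $Z$ of $4M+2$ or $4M+3$ vertices.
\item[Selectors.] There are two vertices $y$ and $y'$. They and all padding vertices are joined to all of a new set $\Omega$, whose size is the number of padding vertices plus two.
\item[Rows.] Each test $i$ has a \emph{test row} $r_i$ with owner $\pi_i$ and index $j_i$. This vertex is joined to $I_i$, to $Y_{\pi_i,j_i}$, and to the first $M+2+\kappa_i$ vertices of $X_{\pi_i,j_i}$. Each player $\pi$ also owns a \emph{master row} $r^*_\pi$ with index $0$, which is joined to $Y_{\pi,0}$.
\item[Columns.] For $1\le j\le8$, there is a vertex $h_j$. It is joined to the coins $x$ with $\chi_j(x)=1$, to $Z\cup X_{0,j}\cup X_{1,j}$, and to $X_{0,j'}\cup Y_{0,j'}$ for all $j'\in\{0,\dots,8\}\setminus\{j\}$.
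\item[Switches.] A \emph{switch on} a vertex set $U$ is a new edge. One end, the \emph{head}, is joined to all of $U$, and the other end, the \emph{tail}, is joined to one selector. The selector $y$ has a switch on $\{r_i\}$ for each test $i$, and a switch on $U\cup\{r^*_\pi\}$ for each guard $(U,\pi)$. The selector $y'$ has a switch on $\{h_j\}$ for each $j$. Each selector also has two switches on the empty set.
\end{description}

The coins, padding vertices, heads, and selectors form one side of a bipartition. There are $O(g)$ tests and guards, which gives (ii). If there are no targets, each set $A_e$, each store, each $Y_{\pi,j}$, $Z$, and $\Omega$ consists of twins. Each $X_{\pi,j}$ splits into $O(g)$ sets of twins, because the rows see initial segments of it. Only $O(g)$ other vertices exist, which gives (iii).

\subsection{Correctness}
In a position reached from $G$, we take as \emph{tokens} the remaining coins, the remaining padding vertices, and the remaining heads whose tails also remain. We choose $\card{Z}$ so that $G$ has an even number of tokens.

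Every store, and also $\Omega$, starts with at least as many vertices as it has neighbors. A move that deletes one of its vertices deletes one of those neighbors too. Thus it always has at least as many vertices left as original neighbors left, and we obtain the following fact.
\begin{quote}
$(\dagger)$ Suppose that both selectors have been deleted. If we remove the heads that have lost their tails, together with any set of rows and columns, then a plain graph remains.
\end{quote}
Indeed, for the set $R$ of a token we can take what is left of its store, what is left of $\Omega$, or its tail.

To \emph{pull} a switch is to delete its tail together with its selector. If this leaves the head as a pendant vertex of a row or column, the move \emph{arms} that row or column. Once both selectors are gone, armed rows and columns are hubs in the sense of Section~\ref{sec:basic}, by $(\dagger)$. To \emph{discard} a selector is to delete it with a vertex of $\Omega$, or to pull one of its intact empty switches. The former keeps the number of tokens and the latter lowers it by one. So a player who discards a selector with an intact empty switch can choose the parity of the number of tokens.

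\begin{lemma}\label{lem:pair}
Consider a two-hub position with $t$ tokens, reached from $G$ by arming a row $r$ with owner $\pi$ and a column $h_j$. Suppose that at most two padding vertices have been deleted.
\begin{enumerate}
\item[(a)] If the index of $r$ is not $j$, the position is $\NN$ if and only if $t\equiv\pi\pmod2$.
\item[(b)] Suppose that $r=r_i$ was armed by the switch on $\{r_i\}$, that $j=j_i$, that $r_i$ has lost no neighbors except coins, and that $t\equiv\pi\pmod 2$. Then the position is $\NN$ if and only if test $i$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $a,b,c$ as in Lemma~\ref{lem:race}. The row has at most $3M$ neighbors in the padding and at most $L$ other token neighbors. The set $Z$ gives $b\ge4M>a+c$, so that lemma applies.

In case (a), the row has at least $M-2>L$ neighbors in the padding. All of them are adjacent to $h_j$ if $\pi=0$, and none of them is if $\pi=1$. Hence $(-1)^\pi(c-a)>0$.

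In case (b), the common token neighbors are $M+2+\kappa_i$ padding vertices and the remaining coins of $I_i$ with $\chi_j=1$. The other token neighbors of $r_i$ are $M$ padding vertices, the heads of its two guards, and the remaining coins of $I_i$ with $\chi_j=-1$. Hence $(-1)^\pi(c-a)=\ell_i$ by~\eqref{eq:test}.
\end{proof}

A position is \emph{regular} if it arises from $G$ by a legal sequence of moves of $\SG$. If the current state lies in $Q_\pi$, a regular position has a number of tokens congruent to $\pi$ modulo $2$. The next lemma shows that a justified complaint wins.

\begin{lemma}\label{lem:claim}
Consider a position that is regular, or that arises from a regular position by one move not involving a selector. Let its number of tokens be $t\equiv\pi\pmod2$. It is an $\NN$-position in each of the following cases.
\begin{enumerate}
\item[(a)] A test $i$ with owner $\pi$ holds, and $r_i$ remains and has lost no neighbors except coins.
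\item[(b)] For some guard $(U,\pi)$, all of $U$ is deleted, while the head of its switch and $r^*_\pi$ remain.
\end{enumerate}
\end{lemma}
\begin{proof}
The player to move, whom we call the claimant, uses $y$ to arm $r=r_i$ by the switch on $\{r_i\}$ in case (a), and to arm $r=r^*_\pi$ by the switch of the guard in case (b). The opponent has four kinds of reply.

\emph{The reply arms a column.} This gives a two-hub position with $t-2$ tokens and the claimant to move. The claimant wins by Lemma~\ref{lem:pair}.

\emph{The reply deletes $y'$ in another way.} This gives a one-hub position with hub $r$, and the claimant wins by Lemma~\ref{lem:one}.

\emph{The reply deletes $r$.} The head pendant at $r$ is then deleted or isolated. The selector $y'$ still has an intact empty switch, because the reply damages none and the earlier moves damage at most one. The claimant discards $y'$ and leaves a plain graph with an even number of tokens.

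\emph{The reply deletes neither $y'$ nor $r$.} Then it deletes exactly one token. At most two moves so far have touched a column or its switch, and each of them touches at most one. So the claimant can arm a column $h_j$ such that $j$ is not the index of $r$. The result is a two-hub position with $t-3$ tokens, which is $\PP$ by Lemma~\ref{lem:pair}(a).
\end{proof}

\begin{lemma}\label{lem:regular}
Consider a regular position with current state $v\in Q_\pi$. If all of some target of player $\pi$ is deleted, the position is $\NN$. Otherwise, every move that is not a legal move of $\SG$ leads to an $\NN$-position.
\end{lemma}
\begin{proof}
The first statement follows from Lemma~\ref{lem:claim}, using (T3) for a target of coins and the guard for a target of store elements. For the second statement, note that no test of player $\pi$ holds. Every move deletes a token or a selector, so there are four cases.

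\emph{Case 1: the move deletes a coin of $A_e$ and a store element.} Since it is illegal, either $e$ leaves a state $v'\ne v$, and then $f_{v'}=-1$, or some counter $z$ has $f_z=-1$. A test (T1) of the opponent holds, and Lemma~\ref{lem:claim}(a) applies.

\emph{Case 2: the move deletes a coin and a test row or column $w$.} Lemma~\ref{lem:claim}(b) applies to the guard $(\{w\},1-\pi)$. Coins have no other kinds of neighbors.

\emph{Case 3: the move deletes a token $x$ that is not a coin.} We still have $f_v=1$, so both copies of the opponent's test (T2) for $v$ hold. Their rows have different indices, and hence have no common neighbors except coins. One of the two rows is therefore not adjacent to $x$. The move deletes neither this row nor a neighbor of it, and Lemma~\ref{lem:claim}(a) applies.

\emph{Case 4: the move deletes a selector.} We give a winning reply to each possibility.
\begin{itemize}
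\item If the selector is discarded, the opponent discards the other one and leaves a plain graph with an even number of tokens.
\item If a column $h_j$ is armed, the opponent arms the row of a copy of (T2) for $v$ whose index is not $j$. If a row of the opponent is armed, the opponent arms a column whose number is not its index. In both cases the number of tokens is congruent to $\pi$ and the row belongs to $1-\pi$. The result is $\PP$ by Lemma~\ref{lem:pair}(a).
\item If a row of player $\pi$ is armed, it is a test row $r_i$, because no guard $(U,\pi)$ has all of $U$ deleted. The opponent arms $h_{j_i}$, and the result is $\PP$ by Lemma~\ref{lem:pair}(b).
\item Otherwise, the move pulls the switch of a guard whose set is not completely deleted. Its head $p$ then has at least two neighbors. The opponent discards $y'$ so that the number of tokens is odd. If player $\pi$ now deletes $p$, a plain graph with an odd number of tokens remains, and the opponent wins. Any other move deletes one token and at most one neighbor of $p$. The opponent then deletes $p$ with a remaining neighbor and leaves a plain graph with an even number of tokens.\qedhere
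\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Only (i) remains. By Lemma~\ref{lem:regular} and induction on the number of remaining coins, a regular position is $\NN$ if and only if the player to move wins the corresponding position of $\SG$.
\end{proof}

\section{Lower bound in the number of vertices}\label{sec:exp}
In this section, we store almost one input bit of a circuit in each vertex.

\begin{theorem}\label{thm:sat}
For all $\delta,\varepsilon>0$, there is a polynomial-time algorithm with the following behavior. Given a circuit with $N$ inputs, size $S$, and depth $D\ge1$ such that $SD^2\le N^{2-\delta}$, it outputs a list of bipartite graphs with at most $(1+\varepsilon)N+O(1)$ vertices each. The circuit is satisfiable if and only if the first player wins Arc Kayles on at least one graph in the list.
\end{theorem}

To reach this rate, both endpoints of almost every move must carry information, and this includes the moves of the player who wants the circuit to be false. We let player $0$ dictate many moves of player $1$ by a single announcement. Also, we cannot afford one target for each stored bit, so we read the memory by coin weighing. Erd\H{o}s and R\'enyi~\cite{ER} show that every set of $w\ge2$ elements has a family of $O(w/\log w)$ subsets such that each subset of the set is determined by the sizes of its intersections with the members of the family. We need the following form.

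\begin{lemma}\label{lem:weigh}
For every even $W\ge 2$ there is an integer $s=O(W/\log W)$ with the following property. Every set $E$ with $W\le\card{E}\le2W$ has a family of at most $s$ subsets, each of size at most $W/2$, such that for all distinct $\rho,\sigma\subseteq E$ of equal size, some member $F$ satisfies $\card{\rho\cap F}>\card{\sigma\cap F}$.
\end{lemma}
\begin{proof}
Take the family of Erd\H{o}s and R\'enyi and add all complements. As $\card{\rho}=\card{\sigma}$, some member now meets $\rho$ in more elements than $\sigma$. Split each member into at most four parts of size at most $W/2$. One of the parts inherits the inequality.
\end{proof}

\subsection{Construction}
Fix an even constant $W$ so large that $s\le W$. Let $\hat A$ and $\hat B$ be disjoint sets of sizes $W$ and $W+s$, and let $\mathcal F$ be the union of their two families from Lemma~\ref{lem:weigh}. A \emph{pattern} is a set obtained from $\hat A\cup\hat B$ by deleting $W/2$ elements of $\hat A$ and $W/2$ elements of $\hat B$. There are at least $(2^W/(W+1))^2$ patterns. So we can fix a map from the patterns onto $\{0,1\}^{\mu}$, where $\mu=\lfloor2W-2\log(W+1)\rfloor$.

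Let $m=\lceil N/(2\mu)\rceil$. For $1\le i\le m$ and $\pi\in\{0,1\}$, \emph{block} $(i,\pi)$ is a copy of $\hat A\cup\hat B$. We give each block $\mu$ inputs of the circuit, adding dummy inputs if necessary. A pattern in every block then encodes an assignment.

A \emph{histogram} is a list of nonnegative integers $H_\sigma$, one for each pattern $\sigma$, with sum $m$. Since $W$ is constant, there are polynomially many histograms. We build a supply game $\SG_H$ for each of them. It has round counters $R_1,\dots,R_m$, initially $W/2$, and pointer counters $P_1,\dots,P_m$, of which $P_1$ is initially $1$. It also has flag counters $\phi$ and $\theta_\sigma$, one for each pattern $\sigma$. An arc has two coins unless we say otherwise.

\paragraph{Writing.} Play begins at $\st{Start}$ and runs through stages $i=1,\dots,m$.
\begin{enumerate}
\item For each pattern $\sigma$, an \emph{announcement arc} with $H_\sigma$ coins leads from $\st{Start}$ to $\st{Enter}$ and increments $\theta_\sigma$. For each $i$, an arc from $\st{Enter}$ to a state $v_i\in Q_0$ decrements $P_i$.
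\item Two \emph{main arcs} form a cycle through $v_i$ and a state $v'_i\in Q_1$. The arc leaving $v_i$ decrements $R_i$, and its coins and store are the copies of $\hat A$ and $\hat B$ in block $(i,0)$. The other arc is the only one leaving $v'_i$. It changes no counter and uses block $(i,1)$ in the same way.
\item An \emph{exit arc} leads from $v_i$ to a state $v''_i\in Q_1$. From there, player $1$ can decrement $R_i$ and go to $\st{Lose}_0$, or increment $P_i$ and go to $\st{End}$.
\item For each $\sigma$, two arcs leave $\st{End}$ and decrement $\theta_\sigma$. The \emph{release arc} has $H_\sigma$ coins and leads to $\st{Next}$. The \emph{dispute arc} leads to $\st{Prove}(1,\sigma)$. One more arc leaves $\st{End}$. It decrements $\phi$ and leads to $\st{Lose}_1$.
\item For each $i<m$, a path from $\st{Next}$ to $\st{Start}$ decrements $P_i$ and then increments $P_{i+1}$. An arc from $\st{Next}$ to $\st{Eval}$ decrements $P_m$.
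\end{enumerate}

\paragraph{Proving.} At $\st{Prove}(\pi,\sigma)$, player $1-\pi$ chooses a set $F\in\mathcal F$. A path with no branching follows. It increments all round counters simultaneously $\card{\sigma\cap F}$ times, increments $\phi$ if $\pi=1$, and ends at a state $\st{Lock}(\pi,F)\in Q_\pi$. For each $i$, a \emph{lock arc} from this state to $v_i$ decrements $P_i$. It has one coin and a private store of two elements. Its \emph{lock} is the coin if $F$ comes from the family of $\hat A$, and a fixed element of its store otherwise. The lock and the copy of $F$ in block $(i,\pi)$ together form a target of player $\pi$.

These are all the targets. The store of a main arc meets at most $s$ of them, and the store of a lock arc meets at most one. So all stores are large enough.

\paragraph{Evaluating.} Move all negations of the circuit to the inputs. This leaves at most $2S$ nodes. Place a marker on the output and play $2D$ rounds, which belong alternately to the two players. If the marker is on an OR gate in a round of player $0$, or on an AND gate in a round of player $1$, that player moves it to one of the two children. Otherwise, both options leave it in place. The marker ends on a literal, and player $0$ can force a true literal if and only if the output is true.

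We implement this game with few vertices as follows. A \emph{register} for a binary string has two counters for each position, one for each bit value. A single arc can \emph{write} prescribed strings into empty registers, by incrementing the matching counters. A single arc can also \emph{read} a prescribed string, by decrementing them. This is possible only if the register holds that string.

Name the nodes by pairs $(x,z)$ of $\lambda$-bit strings, where $2^\lambda=O(\sqrt S)$. Each round has its own states, two registers for the name of the marked node, and a table with one register for each $(z,o)\in\{0,1\}^\lambda\times\{1,2\}$. An arc from $\st{Eval}$ writes the name of the output for the first round. A round has three steps.
\begin{enumerate}
\item For each $x$, there is a path of two arcs. The first reads $x$. The second writes into every table entry $(z,o)$ the name of the node to which option $o$ leads from $(x,z)$ in this round. Entries that cannot arise in play are arbitrary.
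\item For each $z$, an arc reads $z$ and leads to a state where the player of the round chooses $o$.
\item The entry $(z,o)$ is moved, one bit at a time, into the name registers of the next round.
\end{enumerate}
Apart from the choice of $o$, exactly one arc is available at each step. A round uses $O(\sqrt S\log S)$ states, arcs, and counters.

The last round names a literal differently, by two strings of $O(\log S)$ bits. The first is the number $i$ of the block $(i,\pi)$ that holds its variable. The second gives $\pi$, the place of the variable in the block, and the sign of the literal. For each $i$, a path reads $i$ and increments $P_i$. These paths end at a common state, from which an arc reads the second string and leads to a state of player $\pi$. That state has an arc to $\st{Prove}(\pi,\sigma)$ for each pattern $\sigma$ that makes the literal true if $\pi=0$, or false if $\pi=1$.

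\subsection{Correctness}
No target can be completely deleted before a lock arc is used. If player $0$ takes an exit arc while $R_i>0$, player $1$ can move to $\st{Lose}_0$. A stage that is not left early has exactly $W/2$ passes around its cycle, and each player leaves a pattern of their own choice in their own block.

\begin{lemma}\label{lem:prove}
Suppose that play reaches $\st{Prove}(\pi,\sigma)$ with all flags zero, no lock arc used, and $P_i=1$ as the only nonzero pointer. Suppose also that stage $i$ was played in full and left the pattern $\rho$ in block $(i,\pi)$. Then player $\pi$ wins if and only if $\rho=\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weigh}, it suffices to show that, once $F$ is chosen, player $\pi$ wins if and only if $\card{\rho\cap F}\le d$, where $d=\card{\sigma\cap F}$. Play returns to $v_i$ with $R_i=d\le W/2$, and both main arcs of the stage have $W/2$ coins left. All flags $\theta_{\sigma'}$ are zero, so no second lock arc can be reached. Only the target for $(i,\pi,F)$ can therefore be completed. Each pass around the cycle lets player $\pi$ delete one element of the copy of $F$, and no more.

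Suppose that $\card{\rho\cap F}\le d$. Player $\pi$ deletes the lock and then elements of $F$. If $\pi=0$, the target is completed within $d$ passes. If $\pi=1$, then either player $0$ exits early and loses, or the target is completed. A player whose target is completed wins by their next turn.

Suppose that $\card{\rho\cap F}>d$. Then no target is ever completed. If $\pi=0$, player $0$ must eventually exit. Play reaches $\st{Lose}_0$ or $\st{End}$, and player $0$ is stuck there because all flags are zero. If $\pi=1$, player $0$ makes $d$ passes and then exits. Player $1$ must go to $\st{End}$, and player $0$ uses $\phi$ to reach $\st{Lose}_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Suppose that play reaches $\st{Eval}$ after $m$ full stages. By Lemma~\ref{lem:prove}, player $0$ wins from the final literal if and only if it is true under the encoded assignment. Hence player $0$ wins from $\st{Eval}$ if and only if that assignment satisfies the circuit.

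Suppose that the circuit is satisfiable. Choose patterns $\sigma_{i,\pi}$ that encode a satisfying assignment, and let $H$ be the histogram of $\sigma_{1,1},\dots,\sigma_{m,1}$. In stage $i$ of $\SG_H$, player $0$ announces $\sigma_{i,1}$, plays the stage in full, and leaves $\sigma_{i,0}$ in block $(i,0)$. If player $1$ leaves a pattern other than $\sigma_{i,1}$, player $0$ disputes and wins by Lemma~\ref{lem:prove}. Otherwise, player $0$ takes the release arc. By the choice of $H$, the announcement and release arcs have enough coins. So player $0$ wins a dispute or wins from $\st{Eval}$.

Suppose that the circuit is unsatisfiable, and let $H$ be any histogram. Player $1$ always leaves the announced pattern and punishes every early exit. Then player $1$ wins every dispute by Lemma~\ref{lem:prove}, and also wins from $\st{Eval}$.

We output the graph of Theorem~\ref{thm:sim} for each $\SG_H$, and it remains to count its vertices. The blocks contain $2m(2W+s)$ elements. All other coins and store elements, together with all states, counters, and targets, number at most
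\[
\Delta=O(ms)+O(D\sqrt S\log S)+O_W(1),
\]
where only the last constant depends on $W$. Here we use that the announcement and release arcs have $2m$ coins in total. Each state or counter involves at most two main arcs, so $\Lambda=O(W+\Delta)$. We have $ms=O(N/\log W)+O_W(1)$, and the hypothesis gives $D\sqrt S\log S=o(N)$. By Theorem~\ref{thm:sim}(ii), the graph has
\[
2m(2W+s)+O(W+\Delta)\le\bigl(1+O(1/\log W)\bigr)N+o(N)
\]
vertices. For a sufficiently large constant $W$, this is at most $(1+\varepsilon)N+O(1)$.
\end{proof}

\begin{corollary}\label{cor:exp}
Suppose that Arc Kayles on bipartite graphs can be solved in time $O(c^n)$, where $1<c<2$. Then for all $c'>c$ and $\delta>0$, satisfiability of circuits with $N$ inputs, size $S$, and depth $D$ such that $SD^2\le N^{2-\delta}$ can be decided in time $O(c'^N)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sat} with $\varepsilon$ so small that $c^{1+\varepsilon}<c'$.
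\end{proof}

\section{Lower bound parameterized by neighborhood diversity}\label{sec:nd}
Let $\omega(\nu)$ be the infimum of all $\gamma$ such that Arc Kayles on graphs of neighborhood diversity at most $\nu$ can be solved in time $O(n^\gamma)$. The algorithm of~\cite{HKOY} gives $\omega(\nu)\le\nu+O(1)$. We compare $\omega$ with a constant whose definition does not mention graphs.

\begin{definition}\label{def:beta}
An \emph{in-place machine} is an alternating Turing machine with two tapes. The main tape has $N$ binary cells between endmarkers. It initially holds the input and may be overwritten. The work tape has $O(\log N)$ cells.

For $\eta>0$, let $\beta(\eta)$ be the infimum of all $\gamma>0$ with the following property: if all computation paths of an in-place machine have $O(2^{\eta N})$ steps, then its language is decidable in deterministic time $O(2^{\gamma N})$. Put $\beta=\lim_{\eta\to0}\beta(\eta)$.
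\end{definition}

The limit exists because $\beta(\eta)$ is monotone. An in-place machine has $2^NN^{O(1)}$ configurations, so $0\le\beta\le1$. The next lemma spreads the main tape over $k$ twin classes and uses only $O(\log k)$ other classes.

\begin{lemma}\label{lem:machine}
There is an absolute constant $C$ with the following property. Fix an in-place machine and an integer $k\ge2$. Given an input of length $N$ and a bound $T\ge1$ on the lengths of its computation paths, one can construct a bipartite graph with $n\le2^{N/k}T^2N^{O(1)}$ vertices and neighborhood diversity at most $k+C\log k$, on which the first player wins if and only if the machine accepts. The construction takes time $O(n^3)+N^{O(1)}$.
\end{lemma}
\begin{proof}
We use \emph{programs} with finitely many counters. The instructions are increment, decrement of a positive counter, branching on zero, existential and universal branching, accept, and reject. A program also has $k$ heaps, numbered from $0$. They can be accessed only by an instruction $\st{take}(J)$, where $J$ is the value of a counter. This instruction lowers heap $J$ by one, and rejects if that heap is empty. We first simulate the machine by one fixed program, and then turn the program into a supply game.

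\emph{The program.} Let $w=\lceil N/k\rceil$, and cut the main tape, padded with zeros, into $k$ words of $w$ bits. The size of heap $J$ modulo $2^w$ will be the value of word $J$. Initially, the heap has size $T2^w$ plus this value. Counters hold $k$, $N$, $w$, $2^w$, and the total size $\Sigma$ of the heaps. A further counter holds an $O(\log N)$-bit code for the transition table, the state, the head positions, and the work tape. By the standard simulation of tapes by counters~\cite{FMR}, fixed subroutines can inspect and update this code in $N^{O(1)}$ instructions.

Suppose that the main head scans bit $i$ of word $J$, where $0\le i<w$. One step of the machine is simulated as follows. On an endmarker, only the branching and the update in step~3 are needed.
\begin{enumerate}
\item Existentially choose a number $x$ with $0\le x\le\Sigma$.
\item Universally choose one of three continuations:
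\begin{enumerate}
\item execute $\st{take}(J)$ exactly $x$ times, and accept;
\item execute $\st{take}(J')$ exactly $\Sigma-x$ times, choosing $J'\ne J$ existentially each time, and accept;
\item go to step 3.
\end{enumerate}
\item Use $\lfloor x/2^i\rfloor\bmod2$ as the scanned bit. Branch as the machine does and update the code. If the machine halts, accept or reject accordingly.
\item If the scanned bit changes from $1$ to $0$, execute $\st{take}(J)$ exactly $2^i$ times. If it changes from $0$ to $1$, execute it $2^w-2^i$ times. Update $\Sigma$.
\end{enumerate}
Continuation (a) accepts if and only if heap $J$ has size at least $x$. Continuation (b) accepts if and only if it has size at most $x$. So the correct value of $x$ passes both checks, and every other value fails one of them. Step~4 lowers a heap by less than $2^w$, so no heap runs out in step~4 within $T$ steps.

It follows that the existential player wins if the machine accepts, by always choosing the correct $x$. The universal player wins if the machine rejects, by refuting the first incorrect $x$. In both cases the winner otherwise follows a winning strategy for the machine. Each simulated step costs at most $2^wTN^{O(1)}$ instructions. So the winner can end the run within $2^wT^2N^{O(1)}$ instructions, where the constants may depend on $k$ and on the machine. The program itself depends on neither.

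\emph{The supply game.} Player $0$ executes the instructions, except that player $1$ chooses at universal branches. Accepting leads to $\st{Lose}_1$ and rejecting leads to $\st{Lose}_0$. At a zero test, player $0$ has two options. The first decrements the counter, increments it again, and enters the nonzero branch. The second leads to a state where player $1$ may enter the zero branch, or may decrement the counter and go to $\st{Lose}_0$. Thus a false claim is impossible or loses at once.

All instructions $\st{take}(J)$ call one subroutine, and flag counters record where to return. The subroutine halves a copy of $J$ a total of $\lceil\log k\rceil$ times, with $O(1)$ new states for each halving. For each position $d$, it increments a counter $\alpha_{d,0}$ or $\alpha_{d,1}$ according to digit $d$ of $J$. It then reaches a state of player $0$ with $k$ parallel \emph{heap arcs} to a state of player $1$. Heap arc $J$ decrements the counters that match the digits of $J$, and its number of coins is the initial size of heap $J$. Only the requested heap arc can be used, and player $0$ is stuck if it has no coins left.

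Every other arc gets $2^wT^2N^{O(1)}$ coins, which is enough that none runs out while the winner follows the strategy above. Player $0$ then wins if and only if the machine accepts. The game has one store, no targets, size $O(\log k)$, and $k+O(\log k)$ arcs, with absolute constants. Its width and its total number of coins are at most $2^{N/k}T^2N^{O(1)}$. Theorem~\ref{thm:sim} now gives the graph. It has a bounded number of twin classes with explicit sizes, so it can be written down in the stated time.
\end{proof}

\begin{theorem}\label{thm:nd}
We have $\lim_{\nu\to\infty}\omega(\nu)/\nu=\beta$. The same holds if $\omega$ is defined with bipartite graphs only.
\end{theorem}
\begin{proof}
For the lower bound, fix $k\ge2$ and a rational $\eta>0$, and let $\nu_k=\lfloor k+C\log k\rfloor$. Apply Lemma~\ref{lem:machine} to an in-place machine with $T=O(2^{\eta N})$. The resulting bipartite graphs have at most $2^{(1/k+2\eta)N}N^{O(1)}$ vertices. Hence
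\[
\beta(\eta)\le(1/k+2\eta)\max\{3,\omega(\nu_k)\}.
\]
Letting $\eta\to0$ gives $\max\{3,\omega(\nu_k)\}\ge\beta k$. Since $\omega$ is nondecreasing and $\nu_{k+1}/k\to1$, we obtain $\liminf\omega(\nu)/\nu\ge\beta$.

For the upper bound, fix $\nu$. Comparing neighborhoods finds the twin classes of a graph in cubic time. Each class is a clique or an independent set, and two classes are joined completely or not at all. There are finitely many such types of graph with $\nu$ classes, if we allow empty classes. For each type, encode a position by its $\nu$ class sizes, with $\lceil\log(n+1)\rceil$ bits each. The encoding has length $N=\nu\lceil\log(n+1)\rceil$.

An in-place machine plays the game on this encoding. It chooses moves existentially and universally in turn, and it decrements the affected class sizes. Its computation paths have at most $2^{N/\nu}N^{O(1)}=O(2^{2N/\nu})$ steps. Since $2^N=O(n^\nu)$, we get
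\[
\omega(\nu)\le\max\{3,\nu\beta(2/\nu)\}.
\]
Hence $\limsup\omega(\nu)/\nu\le\beta$.
\end{proof}

\begin{corollary}\label{cor:fpt}
Suppose that Arc Kayles on bipartite graphs can be solved in time $f(\nu)n^{o(\nu)}$ for some function $f$. Then every language in $\mathrm{NSPACE}(N)$ is decidable in time $O(2^{\varepsilon N})$ for every $\varepsilon>0$. In particular, this conclusion holds if Arc Kayles is fixed-parameter tractable in the neighborhood diversity.
\end{corollary}
\begin{proof}
The hypothesis gives $\omega(\nu)=o(\nu)$ on bipartite graphs, so $\beta=0$ by Theorem~\ref{thm:nd}. A language in $\mathrm{NSPACE}(N)$ is accepted by an alternating machine in polynomial time and linear space~\cite{CKS}. That machine repeatedly guesses the middle configuration of a computation and universally picks one half to check. After the input is padded to length $dN$ for a suitable constant $d$, it becomes a polynomial-time in-place machine. As $\beta=0$, the language is decidable in time $O(2^{\gamma dN})$ for every $\gamma>0$.
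\end{proof}

\begin{thebibliography}{99}
\bibitem{AHVW} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams. Simulating branching programs with edit distance and friends: or: a polylog shaved is a lower bound made. In \emph{Proc.\ STOC 2016}, pages 375--388, 2016.

\bibitem{BKT} H.~L. Bodlaender, D.~Kratsch, and S.~T. Timmer. Exact algorithms for Kayles. \emph{Theoretical Computer Science}, 562:165--176, 2015.

\bibitem{Bonnet} \'E.~Bonnet. Arc Kayles is PSPACE-complete. arXiv:2609.23777, 2026.

\bibitem{BLT} K.~Burke, J.~Leman, and C.~Tennenhouse. It's hard to PArcK. arXiv:2608.29441, 2026.

\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1):114--133, 1981.

\bibitem{DGH} A.~Dailly, V.~Gledel, and M.~Heinrich. A generalization of Arc-Kayles. \emph{International Journal of Game Theory}, 48(2):491--511, 2019.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On two problems of information theory. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 8:229--243, 1963.

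\bibitem{FMR} P.~C. Fischer, A.~R. Meyer, and A.~L. Rosenberg. Counter machines and counter languages. \emph{Mathematical Systems Theory}, 2:265--283, 1968.

\bibitem{GV} V.~Gurvich and M.~Vyalyi. Computational hardness of multidimensional subtraction games. arXiv:2001.03962, 2020.

\bibitem{HKLOY} T.~Hanaka, H.~Kiya, M.~Lampis, H.~Ono, and K.~Yoshiwatari. Faster winner determination algorithms for (Colored) Arc Kayles. \emph{Journal of Computer and System Sciences}, 156:103716, 2026.

\bibitem{HKOY} T.~Hanaka, H.~Kiya, H.~Ono, and K.~Yoshiwatari. Winner determination algorithms for graph games with matching structures. \emph{Algorithmica}, 86(3):808--824, 2024. arXiv:2211.05307.

\bibitem{Kobayashi} Y.~Kobayashi. On structural parameterizations of Node Kayles. arXiv:2003.11775, 2020.

\bibitem{AfterETH} M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

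\bibitem{Lampis} M.~Lampis. Algorithmic meta-theorems for restrictions of treewidth. \emph{Algorithmica}, 64(1):19--37, 2012.

\bibitem{LM} M.~Lampis and V.~Mitsou. The computational complexity of the game of Set and its theoretical applications. In \emph{Proc.\ LATIN 2014}, pages 24--34, 2014.

\bibitem{LW} U.~Larsson and J.~W\"astlund. From heaps of matches to the limits of computability. \emph{Electronic Journal of Combinatorics}, 20(3):P41, 2013.

\bibitem{LPP} M.~Lesk, M.~D. Plummer, and W.~R. Pulleyblank. Equi-matchable graphs. In \emph{Graph Theory and Combinatorics}, pages 239--254. Academic Press, 1984.

\bibitem{Schaefer} T.~J. Schaefer. On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\bibitem{Witness} Unpredictability in fine-grained complexity: The linear and quasilinear witness hypotheses. arXiv:2612.19657, 2026.
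\end{thebibliography}
\end{document}
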